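# Joint supervised discretization in the β-entropy metric: a tight approximation ratio for 1 ≤ β ≤ 2 and three or more attributes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Metric discretization seeks cutpoints whose induced partition is nearest to the class partition in the distance generated by β-entropy. We study this problem when $m$ attributes are discretized together. For fixed rational $\beta\in[1,2]$, which includes Shannon's entropy, and for $m\ge3$, we give a randomized polynomial-time algorithm with approximation ratio $m^2+\varepsilon$. It can be made deterministic for fixed $m$. When the number of classes is unrestricted, the ratio $m^2-\varepsilon$ is Unique-Games-hard, and hence NP-hard by the recent proof of the Unique Games Conjecture. In the same sense, the best ratio lies between $4$ and $4.2$ for $m=2$ and $\beta\in[1,2]$, and between $m^2$ and $m^2+1$ for $\beta>2$.

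*Keywords:* Multivariate discretization; Generalized entropy; Partition metric; Approximation threshold

## 1. Introduction

A classifier that works with nominal values sees a numerical table only through the intervals into which its columns have been cut. Supervised methods choose these intervals with the help of the class labels [1]. They include the entropy method of Fayyad and Irani [2], the distance method of Cerquides and López de Mántaras [3], and its extension to Daróczy's β-entropy by Butterworth, Simovici, Santos and Ohno-Machado [4]. The last of these treats discretization as a search for the partition nearest to the class partition, and searches greedily, one attribute at a time, for $1<\beta\le2$.

For one attribute, additive criteria such as this distance can be optimized exactly by dynamic programming [5]. The classifier, however, receives all the discretized attributes at once, and multivariate methods generally rely on heuristic search [6,7]. Worst-case results mostly concern the least number of cuts that separates the classes perfectly. With two attributes that problem is NP-hard [8], APX-hard and 2-approximable [9], and fixed-parameter tractable [10] (see also [11]). It is a special case of stabbing boxes by hyperplanes, which has an $m$-approximation in dimension $m$ [12]. Elbassioni, Gajjala and Ray [13] derive tight thresholds for geometric stabbing problems from Unique Games. Muthukrishnan and Suel [14] use iterative reweighting to approximate grid partitions of arrays under a budget of cuts. We know of no earlier approximation guarantee for the entropy distance on several attributes.

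We now fix the notation. Let $S$ be a set of $n\ge2$ objects with class partition $\kappa=\{P_1,\dots,P_c\}$ and numerical attributes $B_1,\dots,B_m$. We write $[k]=\{1,\dots,k\}$, and $\pi\wedge\sigma$ for the common refinement of two partitions. Put $\varphi(0)=0$ and

$$\varphi(k)=\frac{(k/n)^\beta}{1-2^{1-\beta}}\quad(\beta>1),\qquad \varphi(k)=\frac kn\log_2k\quad(\beta=1).$$

The conditional β-entropy and the associated distance are

$$\mathcal H_\beta(\pi|\sigma)=\sum_{Q\in\sigma}\varphi(|Q|)-\sum_{Q\in\pi\wedge\sigma}\varphi(|Q|),\qquad d_\beta(\pi,\sigma)=\mathcal H_\beta(\pi|\sigma)+\mathcal H_\beta(\sigma|\pi).$$

This distance is a metric [15,16]. For $\beta=1$ it is the variation of information [17]. For $\beta=2$ it is proportional to the number of pairs on which the two partitions disagree, the objective of correlation clustering [18].

Only the order of the values matters, so we replace the values of $B_a$ by their ranks $0,\dots,N_a$. A *cutpoint* $t\in[N_a]$ separates the ranks below $t$ from the others. A set $R$ of cutpoints of $B_a$ induces a partition $\pi_a^R$ of $S$. It *splits* a set $F\subseteq S$ if $F$ meets two blocks of $\pi_a^R$. This happens exactly when $R$ meets the interval $(i,j]$, where $i$ and $j$ are the least and greatest ranks in $F$.

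A *discretization* is a tuple $\mathsf T=(T_1,\dots,T_m)$ of cutpoint sets. Its *cells* are the blocks of $\pi^{\mathsf T}=\bigwedge_a\pi_a^{T_a}$. The *joint discretization problem* is to minimize

$$D(\mathsf T)=d_\beta(\kappa,\pi^{\mathsf T}),$$

and we denote the minimum by $\mathrm{OPT}$.

**Example 1.1.** Let $\beta=2$ and consider the following table.

| | $o_1$ | $o_2$ | $o_3$ | $o_4$ | $o_5$ | $o_6$ |
|---|---|---|---|---|---|---|
| $B_1$ | 0 | 1 | 2 | 3 | 4 | 5 |
| $B_2$ | 0 | 1 | 2 | 0 | 1 | 2 |
| class | X | Y | Z | X | Y | Z |

Cutting only $B_2$ reproduces $\kappa$, so $\mathrm{OPT}=0$. When $B_1$ is examined alone, its middle cut lowers the number of disagreeing pairs from 12 to 9. Greedy and exact optimization of that attribute therefore both cut it. Every cut of $B_1$ splits a class, so neither method has a finite approximation ratio for the joint problem.

Our main result identifies $m^2$ as the approximation threshold for $1\le\beta\le2$ and $m\ge3$, with unrestricted classes and with hardness derived from Unique Games. The algorithm uses two ideas. First, a random set of cutpoints can be made denser by any factor while its entropy cost grows by at most that factor. Second, the impurity of a cell can be distributed over pairs of its objects so as to give a lower bound for every competing discretization. The hardness proof multiplies two losses of $m$: one in deciding where to cut, and one in making the cuts of different attributes split the same classes.

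## 2. The approximation threshold

In statements about computation, $\beta$ is a fixed rational number.

**Theorem 2.1.** *Let $\beta\ge1$ and $m\ge2$, and put*

$$\alpha=\begin{cases}m^2&\text{if }1\le\beta\le2\text{ and }m\ge3,\text{ or if }\beta=2,\\ 4.2&\text{if }1\le\beta<2\text{ and }m=2,\\ m^2+1&\text{if }\beta>2.\end{cases}$$

*For every $\varepsilon>0$, a randomized algorithm running in time polynomial in $n$, $m$ and $1/\varepsilon$ returns, with probability at least $1/2$, a discretization with $D(\mathsf T)\le(\alpha+\varepsilon)\mathrm{OPT}$. For fixed $m$ the same ratio is achieved deterministically in polynomial time.*

**Proof.** The algorithm is described in Section 3 and analyzed in Appendices A.1–A.3. □

A *unique game* has disjoint vertex sets $U,V$, a label set $[r]$, and a probability distribution on edges $(u,v,f)$, where $u\in U$, $v\in V$ and $f$ is a permutation of $[r]$. A labeling $\Lambda$ satisfies this edge if $f(\Lambda(u))=\Lambda(v)$. The *value* of the game is the largest probability with which a labeling satisfies a random edge. Khot [19] conjectured that for every $\eta>0$ there is an $r$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. The conjecture is proved in the preprint [20].

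**Theorem 2.2.** *Fix $\beta\ge1$, $m\ge2$ and $\varepsilon\in(0,1)$, and let the number of classes be unrestricted. There is an $\eta>0$ such that, for every fixed $r$, the preceding gap problem reduces in deterministic polynomial time to approximating $\mathrm{OPT}$ within $m^2-\varepsilon$. By [20], this approximation problem is NP-hard.*

**Proof.** The reduction occupies Appendix A.4. □

The next statement shows that a growing number of classes is needed for this hardness. It also describes how $\beta$ limits the useful number of cutpoints.

**Theorem 2.3.** *Suppose there are $c\ge2$ classes, and let $\varepsilon>0$. Put $b=c^{1/\varepsilon}$ if $\beta=1$, and $b=\big(1+(c^{\beta-1}-1)/\varepsilon\big)^{1/(\beta-1)}$ if $\beta>1$. Some discretization with at most $2cb$ cutpoints per attribute has $D(\mathsf T)\le(1+\varepsilon)\mathrm{OPT}$. Hence, for fixed $c$ and $m$, exhaustive search gives a polynomial-time approximation scheme.*

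**Proof.** This is shown in Appendix A.5. □

## 3. Discretization algorithm and its guarantee

Define the *impurity* of $Q\subseteq S$ by

$$\Phi(Q)=\varphi(|Q|)-\sum_i\varphi(|P_i\cap Q|),$$

so that $\mathcal H_\beta(\kappa|\pi)=\sum_{Q\in\pi}\Phi(Q)$. For $k\ge1$ let $\Delta(k)=\varphi(k+1)-2\varphi(k)+\varphi(k-1)$. These numbers are positive, and $\Delta(1)=(2/n)^\beta$. They are nonincreasing when $\beta\le2$, because $\varphi''$ is then nonincreasing.

Summing twice gives $\varphi(k)-k\varphi(1)=\sum_{1\le i<j\le k}\Delta(j-i)$. Therefore, if a list of $k$ objects is divided into consecutive runs of lengths $k_1,\dots,k_l$, then

$$\varphi(k)-\sum_h\varphi(k_h)=\sum_{\substack{i<j\\ \text{in different runs}}}\Delta(j-i).\tag{1}$$

An *interval cost* is a function $C(R)=\sum_Jc_J\,\mathbf 1[R\cap J\ne\emptyset]$, where $J$ ranges over intervals of cutpoints and $c_J\ge0$. The number of cutpoints is one example.

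**Lemma 3.1.** *The function $R\mapsto\mathcal H_\beta(\pi_a^R|\kappa)$ is an interval cost.*

**Proof.** Sort each class on $B_a$ and apply (1) to the runs made by $R$. □

Multiplying a fractional solution by a constant is the rounding device used in [12] for counting cuts. The next lemma performs this multiplication for all intervals simultaneously.

**Lemma 3.2.** *Let $R$ be a random subset of $[N]$ and let $s\ge1$. There is a random subset $R'$ such that, for every interval $J$,*

$$\Pr[R'\cap J\ne\emptyset]=\min\{1,\ s\Pr[R\cap J\ne\emptyset]\}.$$

*In particular, $\mathbb E\,C(R')\le s\,\mathbb E\,C(R)$ for every interval cost $C$. Given the probabilities for $R$, one can sample such an $R'$ with $O(N^2)$ operations, or list in polynomial time such a distribution with at most $(N+1)^2$ outcomes.*

**Proof.** Deferred to Appendix A.1. □

To each discretization $\mathsf T$ we attach weights $w_{\mathsf T}(F)$ on subsets of $S$.

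- If $\beta\le2$, list the objects of each cell class by class. When the $i$th and $j$th objects of a list have different classes and $i<j$, give their pair the weight $\Delta(j-i)$.
- If $\beta>2$, give each cell $Q$ the weight $\Phi(Q)$.

All other sets have weight zero and are omitted from sums. By (1), in both cases

$$\sum_Fw_{\mathsf T}(F)=\mathcal H_\beta(\kappa|\pi^{\mathsf T}).\tag{2}$$

The algorithm runs one copy of the exponential weights method [21] for each attribute. A cutpoint set is charged for its cost and rewarded for splitting the sets that carry the current impurity.

> **Input:** A table $S$, interval costs $C_1,\dots,C_m$ bounded by $C_{\max}$, and numbers $s>m$, $\delta>0$.
>
> **Output:** A discretization of $B_1,\dots,B_m$.
>
> **Method:**
>
> 1. Set $G=sC_{\max}+s\varphi(n)/(s-m)$, $K=\lceil nm^2G^2/\delta^2\rceil$, $\lambda=\sqrt{8n/K}/G$, and $L_1=\dots=L_m=0$.
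> 2. Repeat $K$ times:
>    - For each $a$, let $\mathcal D_a(R)$ be proportional to $e^{-\lambda L_a(R)}$, and let $x_a(F)$ be the probability that $R\sim\mathcal D_a$ splits $F$.
>    - By Lemma 3.2, draw independent sets $T_1,\dots,T_m$ such that $T_a$ splits $F$ with probability $\min\{1,sx_a(F)\}$.
>    - With $z(F)=1-\sum_ax_a(F)$, add to each $L_a$ the function
>    $$\ell_a(R)=sC_a(R)-\sum_F\frac{w_{\mathsf T}(F)}{z(F)}\mathbf 1[R\text{ splits }F].$$
> 3. Return the drawn $\mathsf T$ with the least value of $\mathcal H_\beta(\kappa|\pi^{\mathsf T})+\sum_aC_a(T_a)$.

A set of positive weight is split by no $T_a$. It therefore has $x_a(F)<1/s$ for every $a$, and $z(F)>1-m/s>0$.

The distributions $\mathcal D_a$ need not be listed. Each $L_a$ is a linear combination of interval indicators, so it equals a constant plus a sum over the blocks made by $R$. Represent a block of ranks $i,\dots,j$ by an arc $i\to j+1$. Cutpoint sets become paths, and their weights are products over arcs, as in [22]. Forward and backward sums give the probability of each block, and partial sums then give $x_a$. A round takes $O(mn^2)$ arithmetic operations.

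**Theorem 3.3.** *Let $\xi_1,\dots,\xi_m$ be independent and uniform on $[0,1/2]$. Put*

$$\rho=\begin{cases}\mathbb E\big[s/(s-m+\xi_1+\dots+\xi_m)\big]&\text{if }1\le\beta<2,\\ 1&\text{if }\beta=2,\\ s/(s-m)&\text{if }\beta>2.\end{cases}$$

*For every discretization $\mathsf T^*$, the output $\mathsf T$ satisfies*

$$\mathbb E\Big[\mathcal H_\beta(\kappa|\pi^{\mathsf T})+\sum_aC_a(T_a)\Big]\le\rho\,\mathcal H_\beta(\kappa|\pi^{\mathsf T^*})+s\sum_aC_a(T_a^*)+\delta.$$

**Proof.** Deferred to Appendix A.2. □

Theorem 2.1 uses the costs of Lemma 3.1, but other choices are allowed. Scaling those costs down favors finer grids. Taking $C_a(R)$ proportional to $|R|$ and $s=m+1$ approximates conditional entropy plus a price per cutpoint within a factor $m+1$, in expectation and up to the additive error $\delta$.

## 4. Conclusions and open problems

The metric criterion can be optimized over all attributes together with a loss that is independent of the numbers of objects and classes. For $1\le\beta\le2$, $m\ge3$ and unrestricted classes, the factor $m^2$ is the threshold under Unique Games hardness. Within this range the choice of $\beta$ has no effect on the best worst-case ratio.

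We have not determined the exact threshold for $m=2$ and $1\le\beta<2$, or for $\beta>2$. Our bound on the number of rounds is polynomial but large, and we report no experiments. Whether a few rounds already improve classifiers on real data remains to be tested.

## Appendix A. Proofs of Theorems

### A.1. Proof of Lemma 3.2

For $0\le i\le j\le N$, let $u_0(i,j)$ be the probability that $R$ misses $(i,j]$. Set $u_0(i,j)=0$ if $i=-1$ or $j=N+1$. The function $f(y)=\max\{0,1-s(1-y)\}$ is convex and nondecreasing, with $f(0)=0$ and $f(1)=1$. Put $u=f\circ u_0$ and

$$g(i,j)=u(i,j)-u(i-1,j)-u(i,j+1)+u(i-1,j+1).$$

Let $y_0,y_1,y_2,y_3$ be the values of $u_0$ at these four pairs, in order. Then $y_3\le y_1,y_2$. Also, $y_0-y_1-y_2+y_3$ is nonnegative, being the probability that $i,\dots,j$ form a block. Hence

$$f(y_0)\ge f(y_1+y_2-y_3)\ge f(y_1)+f(y_2)-f(y_3),$$

so $g\ge0$. Telescoping gives

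$$\sum_{i'\le i,\ j'\ge j}g(i',j')=u(i,j).\tag{3}$$

Place the amount $g(i,j)$ on the arc $i\to j+1$. By (3), the amount leaving $\{0,\dots,i\}$ is $u(i,i)=1$ for every $i\le N$. Thus $g$ is a unit flow from $0$ to $N+1$.

Choose a random path that uses each arc with probability equal to its flow. One may walk from $0$, choosing arcs in proportion to their flow, or decompose the flow into at most $(N+1)^2$ paths. Let $R'$ consist of the inner vertices of the path. By (3), it misses $(i,j]$ with probability $u(i,j)$, as required. □

### A.2. Proof of Theorem 3.3

**Lemma A.1.** *For every $Q\subseteq S$ there are numbers $\psi(o)\ge0$, $o\in Q$, with sum $\Phi(Q)$, such that $\Phi(Q')\le\sum_{o\in Q'}\psi(o)$ for all $Q'\subseteq Q$. In particular, disjoint subsets of $Q$ have total impurity at most $\Phi(Q)$.*

**Proof.** Assume $Q\ne\emptyset$ and ignore the classes absent from $Q$. We have $\Phi(Q')=(|Q'|/n)^\beta h(p')$, where $p'$ is the class distribution of $Q'$ and $h$ is the β-entropy of a distribution. The function $h$ is concave and vanishes at the vertices of the simplex. Its tangent at the class distribution of $Q$ therefore has the form $\sum_ih_ip'_i\ge h(p')$, with all $h_i\ge0$. For $o\in P_i$ put $\psi(o)=|Q|^{\beta-1}h_i/n^\beta$, and use $|Q'|^{\beta-1}\le|Q|^{\beta-1}$. □

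**Lemma A.2.** *Condition on the history before a round. For every fixed $Q\subseteq S$,*

$$\mathbb E\sum_{F\subseteq Q}\frac{w_{\mathsf T}(F)}{z(F)}\le\rho\,\Phi(Q).$$

**Proof.** We first show that, for every $Y\subseteq S$,

$$\sum_{F\subseteq Y}w_{\mathsf T}(F)\le\Phi(Y).\tag{4}$$

For $\beta>2$ this follows directly from Lemma A.1. For $\beta\le2$, delete from the list of a cell $E$ the objects outside $Y$. Distances in the list can only decrease, and $\Delta$ is nonincreasing. By (1), the pairs in $E\cap Y$ therefore have total weight at most $\Phi(E\cap Y)$. Summing over the cells and applying Lemma A.1 gives (4).

Let $p_a(F)$ be the probability that $T_a$ does not split $F$. If $F$ has positive weight, then $p_a(F)=1-sx_a(F)$ for every $a$. Hence

$$z(F)=\frac{s-m+\sum_ap_a(F)}s\ \ge\ \frac1m\sum_ap_a(F)\ \ge\ \prod_ap_a(F)^{1/m}.\tag{5}$$

For $\beta>2$, the lemma follows from (4) and $z(F)\ge(s-m)/s$.

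For $\beta=2$, the function $\Delta$ is constant. A pair $F$ with two different classes receives this constant weight with probability $\prod_ap_a(F)$. When this probability is positive, it is at most $z(F)$ by (5). Summing over the pairs in $Q$ and using (1) gives the bound $\Phi(Q)$.

Now let $\beta<2$. For an object $o$, let $t_a(o)$ be the least value of $p_a(\{o,o'\})$ over the objects $o'$ in its block of $\pi_a^{T_a}$. We claim that

$$\Pr[t_a(o)\le t]\le2t.$$

On each side of $o$ in the order of $B_a$, take the nearest object $o'$ with $p_a(\{o,o'\})\le t$, if there is one. Blocks are intervals, so $t_a(o)\le t$ forces the block of $o$ to contain one of these two objects. Each lies in that block with probability at most $t$, which proves the claim.

The variables $t_1(o),\dots,t_m(o)$ are independent, and by the claim $t_a(o)$ stochastically dominates $\xi_a$. Therefore

$$\omega(o)=\frac s{s-m+\sum_at_a(o)}$$

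has expectation at most $\rho$. For a pair $F$ of positive weight, the equality in (5) gives $1/z(F)\le\min_{o\in F}\omega(o)$.

Put $Q_y=\{o\in Q:\omega(o)>y\}$. By (4) and Lemma A.1,

$$\sum_{F\subseteq Q}\frac{w_{\mathsf T}(F)}{z(F)}\le\int_0^\infty\sum_{F\subseteq Q_y}w_{\mathsf T}(F)\,dy\le\int_0^\infty\Phi(Q_y)\,dy\le\sum_{o\in Q}\psi(o)\,\omega(o).$$

The numbers $\psi(o)$ depend only on $Q$. Taking expectations finishes the proof. □

We turn to the theorem. In a given round let $Z=\sum_Fw_{\mathsf T}(F)/z(F)$. By (2) and the definition of $z$,

$$Z+\sum_a\mathbb E_{R\sim\mathcal D_a}\ell_a(R)=\mathcal H_\beta(\kappa|\pi^{\mathsf T})+s\sum_a\mathbb E_{R\sim\mathcal D_a}C_a(R).\tag{6}$$

By Lemma 3.2, the expectation of the right side is at least the expected objective value of the discretization drawn in that round.

For the competitor $\mathsf T^*$, the number $1-\sum_a\mathbf 1[T_a^*\text{ splits }F]$ equals $1$ if $F$ lies in a cell of $\mathsf T^*$, and is nonpositive otherwise. Thus

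$$Z+\sum_a\ell_a(T_a^*)\le\sum_{Q\in\pi^{\mathsf T^*}}\sum_{F\subseteq Q}\frac{w_{\mathsf T}(F)}{z(F)}+s\sum_aC_a(T_a^*).\tag{7}$$

By Lemma A.2, the right side has expectation at most $\rho\,\mathcal H_\beta(\kappa|\pi^{\mathsf T^*})+s\sum_aC_a(T^*_a)$.

We use the standard regret bound [23, Theorem 2.2]. For any sequence of $K$ loss functions on $E$ choices, with values in an interval of length $G$, the total mean loss of exponential weights exceeds the total loss of any fixed choice by at most $(\ln E)/\lambda+\lambda G^2K/8$.

Here $E\le2^n$. Since $Z\le s\varphi(n)/(s-m)$, all values of $\ell_a$ lie in a fixed interval of length $G$. The regret of each attribute is therefore at most $G\sqrt{nK/2}$. Averaged over the rounds, the left side of (6) exceeds that of (7) by at most $mG\sqrt{n/(2K)}\le\delta/\sqrt2$. Take expectations and note that the best round is no worse than the average. □

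The remaining slack in $\delta$ covers finite precision. Round the $O(n^2)$ interval coefficients of each $\ell_a$ to multiples of a sufficiently small inverse polynomial $\zeta$, and perturb $\lambda$ so that $e^{-\lambda\zeta}$ is rational. All probabilities are then rationals of polynomial length. The form of $\mathcal D_a$ enters only through the regret bound, which changes by an arbitrarily small inverse polynomial. Objective values need only be compared to the same precision.

### A.3. Proof of Theorem 2.1

The definition of conditional entropy gives

$$\mathcal H_\beta(\pi\wedge\pi'|\kappa)=\mathcal H_\beta(\pi|\kappa)+\mathcal H_\beta(\pi'|\pi\wedge\kappa).$$

By Lemma A.1, applied with $\pi'$ in place of $\kappa$, the last term lies between $0$ and $\mathcal H_\beta(\pi'|\kappa)$. For the costs $C_a(R)=\mathcal H_\beta(\pi_a^R|\kappa)\le\varphi(n)$ we obtain

$$\mathcal H_\beta(\pi^{\mathsf T}|\kappa)\le\sum_aC_a(T_a)\le m\,\mathcal H_\beta(\pi^{\mathsf T}|\kappa).$$

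Theorem 3.3 now yields $\mathbb E\,D(\mathsf T)\le\max\{\rho,sm\}\,\mathrm{OPT}+\delta$. Assume $\varepsilon\le1/2$ and choose $s$ as follows.

- If $\beta=2$, take $s=m+\varepsilon/m$. Here $\rho=1$.
- If $\beta<2$ and $m\ge3$, take the same $s$. The inequalities in (5), with $\xi_a$ in place of $p_a(F)$, give
$$\rho\le\big(\mathbb E\,\xi_1^{-1/m}\big)^m=2\Big(\frac m{m-1}\Big)^m\le\frac{27}4<m^2.$$
- If $\beta<2$ and $m=2$, take $s=2.1$. Integration gives $\rho=4.2\,(2.2\ln2.2-2.4\ln1.2+0.2\ln0.2)<4.2$.
- If $\beta>2$, take $s=m+1/m$, so that $\rho=sm=m^2+1$.

In every case $\max\{\rho,sm\}\le\alpha+\varepsilon$.

By (1), a nonzero distance is at least $\Delta(1)=(2/n)^\beta$. Take $\delta=\varepsilon\Delta(1)$, which keeps $K$ polynomial. If $\mathrm{OPT}=0$, then $D(\mathsf T)=0$ with probability at least $1-\varepsilon$. Otherwise $\mathbb E\,D(\mathsf T)\le(\alpha+2\varepsilon)\mathrm{OPT}$. By Markov's inequality, the best of $O(\alpha/\varepsilon)$ runs then has ratio at most $\alpha+3\varepsilon$ with probability at least $1/2$. Rescaling $\varepsilon$ gives the first assertion.

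For fixed $m$, list the at most $n^{2m}$ outcomes of each round by Lemma 3.2. Update $L_a$ with the expectation of $\ell_a$ over these outcomes, and keep the best outcome seen. The argument of Appendix A.2 applies to the averaged forms of (6) and (7), and no random choice remains. □

### A.4. Proof of Theorem 2.2

Fix a small $\gamma>0$. We shall choose a large integer $q$ depending on $m$ and $\gamma$, and then a small $\eta$ depending on $m,\gamma,q$.

**Preliminaries.** Suppose a game has value at most $\eta$, and let $\Lambda',\Lambda''$ be labelings of $U$. For two independent edges $(u',v,f')$ and $(u'',v,f'')$ at a random vertex $v$,

$$\Pr\big[f'(\Lambda'(u'))=f''(\Lambda''(u''))\big]\le\eta.\tag{8}$$

Indeed, the left side is the expected value of the labeling that uses $\Lambda'$ on $U$ and labels each $v$ by $f''(\Lambda''(u''))$ for a random edge at $v$. The same holds with $U$ and $V$ exchanged.

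Following Khot and Regev [24], we may assume that in the YES case a labeling $\Lambda$ satisfies *all* edges at a set $U'\subseteq U$ of probability at least $1-\eta$. To obtain this from a game with parameter $\eta_0$, replace each $u$ by the $k$-tuples of independent edges at $u$. Each tuple is a new vertex that carries its $k$ edges with equal probability. In the YES case, all $k$ edges are satisfied with probability at least $1-k\eta_0$. In the NO case, (8) bounds the new value by $1/k+k^2\eta_0$.

For a function on a product probability space, the *influence* $\mathrm{Inf}_i$ is its expected variance in coordinate $i$ when the other coordinates are fixed. We use the following consequence of Mossel's bounds [25, Theorem 1.14 and Lemma 2.9].

**Fact.** *Let $\Omega$ be finite, and let $\nu$ be a distribution on $\Omega^m$ whose support is connected under changes of one coordinate. For every $\delta>0$ there is a $\tau>0$ with the following property for every $r$. If $g_1,\dots,g_m:\Omega^r\to[0,1]$ have means at least $\delta$ and all influences at most $\tau$ under the respective marginals, then $\mathbb E_{\nu^r}\prod_ag_a(y^a)>0$.*

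A *box system* has, for each attribute, a family of *segments*, all copies of the same set $[M]$. Their elements are *positions*. A *box* consists of one segment for each attribute and an interval, possibly empty, in each of these segments. A set of positions *hits* the box if it meets one of these intervals. Some boxes are *required*, and a set of positions is *feasible* if it hits all of them.

**Step 1: a gap of $m$ in the weight of a feasible set.** This step follows the method of strict constraint satisfaction [26], which is applied to stabbing in [13]. We claim no novelty for a stabbing gap of $m$. We prove it because the later steps need bounded segment length and bounded total weight.

Put $M=q^2$, $\theta=1/(2M)$ and $\Omega=\mathbb Z_q\cup\{*\}$. An *erasure* replaces each letter of a word by $*$ independently with probability $\theta$. Let $\mu_0$ and $\mu$ be the laws of a uniform letter of $\mathbb Z_q$ after one and after two erasures. Put $X_j=\{t\in[M]:t\equiv j\pmod q\}$ and $X_*=[M]$. A letter $j\in\Omega$ *meets* an interval $J$ if $X_j\cap J\neq\emptyset$.

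The segments of attribute $a$ are the triples $(a,u,y)$ with $u\in U$ and $y\in\Omega^r$. Each position in this segment has weight $\Pr[u]\,\mu^r(y)$. Write $(y\circ f)_i=y_{f(i)}$.

Consider edges $(u_a,v,f_a)$ at a common vertex $v$, words $y^a$ and intervals $J_a$, for $a\in[m]$. Whenever, for every $i\in[r]$, some letter $y_i^a$ meets $J_a$, we require the box with segments $(a,u_a,y^a\circ f_a)$ and intervals $J_a$.

*YES case.* In the segment $(a,u,y)$ take $X_{y_{\Lambda(u)}}$ if $u\in U'$, and take all positions otherwise. The coordinate $i=\Lambda(v)$ shows that every required box is hit. For $\eta\le1/M$ the weight is at most $m(q+1+\eta M)\le m(q+2)$.

*NO case.* Let $X$ be feasible. Let $g_{a,u,J}(y)$ be the probability, over an erasure $y'$ of $y$, that $X$ misses $J$ in the segment $(a,u,y')$. We regard this as a function on $(\Omega^r,\mu_0^r)$.

Its total influence is bounded. On one letter, averaging over an erasure sends a function $h$ to $(1-\theta)h+\theta h(*)$. Since $\mu=(1-\theta)\mu_0+\theta\delta_*$, this map from $L^2(\mu)$ to $L^2(\mu_0)$ preserves means and multiplies variances by at most $1-\theta$. On words, it therefore multiplies the squared norm of an Efron–Stein component of degree $k$ by at most $(1-\theta)^k$. Hence

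$$\sum_i\mathrm{Inf}_i(g_{a,u,J})\le\max_kk(1-\theta)^k\le2M.\tag{9}$$

Let $\bar g_{a,v,J}(y)$ be the average of $g_{a,u,J}(y\circ f)$ over a random edge $(u,v,f)$ at $v$. For each $v$ and $a$, choose a longest interval $J_a$ with $\mathbb E\,\bar g_{a,v,J_a}\ge1/q$. The empty interval always satisfies this inequality. Call $v$ *bad* if $\sum_a|J_a|\ge q$.

For a bad $v$, choose shifts $b_a$ such that the sets $J_a-b_a$ cover $\mathbb Z_q$. Let $\nu$ be the law of an erasure of $(j+b_1,\dots,j+b_m)$, with $j$ uniform in $\mathbb Z_q$. Its marginals are $\mu_0$, and its support is connected through $(*,\dots,*)$. In every outcome some letter meets its interval, and further erasures preserve this. Feasibility of $X$ thus gives

$$\mathbb E_{\nu^r}\prod_a\bar g_{a,v,J_a}(y^a)=0.$$

Only finitely many distributions $\nu$ occur. By the Fact, there is a $\tau=\tau(q,m)>0$ such that $\mathrm{Inf}_i(\bar g_{a,v,J_a})>\tau$ for some $a$ and $i$. Give $v$ the label $i$. Influence is convex and at most $1$, so a random edge at $v$ has $\mathrm{Inf}_{f^{-1}(i)}(g_{a,u,J_a})\ge\tau/2$ with probability at least $\tau/2$.

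Label each $u$ uniformly among the coordinates that have influence at least $\tau/2$ on some $g_{a,u,J}$, and arbitrarily if there are none. By (9) there are at most $4mM^3/\tau$ such coordinates. The value of the game is therefore at least $\Pr[v\text{ is bad}]\,\tau^2/(8mM^3)$. For small $\eta$ this forces $\Pr[v\text{ is bad}]\le1/q$.

Suppose $v$ is not bad. The set $[M]$ contains at least $M/(|J_a|+1)-1$ disjoint intervals of length $|J_a|+1$. For a random edge at $v$ and $y\sim\mu^r$, the set $X$ meets each of them in $(a,u,y)$ with probability at least $1-1/q$. Moreover $\sum_a1/(|J_a|+1)\ge m^2/(q+m)$ by the Cauchy–Schwarz inequality. The weight of $X$ is thus at least

$$(1-1/q)^2\Big(\frac{m^2q^2}{q+m}-m\Big).$$

Divide all weights by $m(q+2)$, denote the result by $\mathrm{wt}$, and take $q$ large. The total weight is at most $q$. In the YES case some feasible set has weight at most $1$, and in the NO case every feasible set has weight at least $m-\gamma$.

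**Step 2: a gap of $m^2$ in the price of the boxes hit.** We use the game a second time. As in Feige's reduction for set cover [27], the contrast is between agreement of all $m$ edges and agreement of no two.

Make a copy of the first system for each $(j,u)\in\mathbb Z_m\times U$, moving attribute $a$ to attribute $a+j$ modulo $m$. In every copy replace each position $p$ by $r$ consecutive positions $(p,1),\dots,(p,r)$, and enlarge the required boxes accordingly.

Now add *priced* boxes. Choose an original position $p$, a label $i$, a vertex $v$, and edges $e_j=(u_j,v,f_j)$ for $j\in\mathbb Z_m$. The box consists of the single position $(p,f_j^{-1}(i))$ of copy $(j,u_j)$, for each $j$. These positions lie on different attributes. The price of the box is $\mathrm{wt}(p)\Pr[v]\prod_j\Pr[e_j\mid v]$, and all prices sum to at most $qr$.

The *cost* of a set $X$ of positions is the total price of the boxes it hits. If $L_{p,j}(u)$ is the set of labels that $X$ selects at $p$ in copy $(j,u)$, then

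$$\mathrm{cost}(X)=\sum_p\mathrm{wt}(p)\ \mathbb E\,\Big|\bigcup_jf_j\big(L_{p,j}(u_j)\big)\Big|.$$

In the YES case, take $L_{p,j}(u)=\{\Lambda(u)\}$ for $p$ in the feasible set of Step 1, and $L_{p,j}(u)=\emptyset$ otherwise. This choice is feasible. The size of each union is at most one plus the number of violated edges, so the cost is at most $1+m\eta$.

In the NO case, let $X$ be feasible. For each $(j,u)$, the positions $p$ with $L_{p,j}(u)\ne\emptyset$ form a feasible set of the first system, so they weigh at least $m-\gamma$. Choose one label from each nonempty list, and an arbitrary label for each empty one. The size of the union is at least the number of nonempty lists minus the number of pairs $j\ne j'$ whose chosen labels have the same image. By (8), the cost is at least $m(m-\gamma)-qm^2\eta$.

For $\eta\le\gamma/(qm^2)$, the least feasible cost is at most $1+\gamma$ in the YES case and at least $m^2-(m+1)\gamma$ in the NO case.

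**Step 3: a table of objects.** We shall place objects at opposite corners of each box. To keep the objects of different boxes apart, we first clone the segments.

The segment length $M'=Mr$ is constant. Merge identical required boxes, and merge identical priced boxes by adding their prices. Each $m$-tuple of segments then supports at most $h$ boxes, for a constant $h$. Number the boxes on each tuple by distinct elements of $[h]$.

Put $\gamma'=\gamma2^{-M'}$. For a large constant $N$ there is a coloring $\chi:[N]^m\to[h]$ in which every color occupies a fraction between $(1-\gamma)/h$ and $(1+\gamma)/h$ of every product $Y_1\times\dots\times Y_m$ with all $|Y_a|\ge\gamma'N$. Indeed, by Hoeffding's inequality a random coloring fails with probability at most

$$2^{mN}\cdot2h\exp\big(-2\gamma^2(\gamma'N)^m/h^2\big),$$

which tends to zero because $m\ge2$.

Replace each segment by $N$ clones. On the clones $k_1,\dots,k_m$ of a tuple of segments, place a copy of the box numbered $\chi(k_1,\dots,k_m)$, if there is one. Every tuple of clones now supports at most one box.

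Lay out the clones of attribute $a$ consecutively along $B_a$. Each occupies $M'+1$ values, with local coordinates $0,\dots,M'$, and its position $t$ is the cutpoint between $t-1$ and $t$. A box copy has two *corners*. Their local coordinates are $t-1$ and $t'$ on an attribute where its interval is $\{t,\dots,t'\}$, and are both $0$ where the interval is empty. A discretization separates the corners exactly when it hits the copy.

Choose a positive integer $z$ and, for each priced box $b$, an integer $k_b\ge0$, such that

$$\sum_b\big|(k_b/z)^\beta-\mathrm{price}(b)\big|\le\gamma.$$

The prices are bounded, so $z$ and all $k_b$ can be taken proportional at most to the number of boxes. Choose also $k_\infty=O(z)$ with $(k_\infty/z)^\beta\ge m^2N^m$. The table contains the following objects.

- For each copy of a priced box $b$, place $k_b$ objects at each corner, all in one new class.
- For each copy of a required box, place $k_\infty$ objects at each corner, with a different new class for each corner.

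The number $n$ of objects is polynomial. Put $\Gamma=(2z/n)^\beta N^m/h$, and note that $\varphi(2k)-2\varphi(k)=(2k/n)^\beta$ for every $\beta\ge1$.

*YES case.* Cut between all consecutive clones, and repeat the solution of Step 2 in every clone. Each cell contains objects of only one box copy, and all required copies are hit. Hence all cells are pure. The only classes that are split belong to priced copies that are hit, and each box has at most $(1+\gamma)N^m/h$ copies. Therefore

$$\mathrm{OPT}\le(1+\gamma)(1+2\gamma)\,\Gamma.\tag{10}$$

*NO case.* Let $\mathsf T$ be any discretization. If it misses a required copy, Lemma A.1 gives $D(\mathsf T)\ge(2k_\infty/n)^\beta\ge m^2\Gamma$. Suppose it hits them all.

The *pattern* of a clone is the subset of $[M']$ that $\mathsf T$ selects in it. Call a clone *popular* if at least $\gamma'N$ clones of the same segment have its pattern. Each segment has at least $(1-\gamma)N$ popular clones. Form a random set $X$ in the system of Step 2 by giving each segment, independently, the pattern of a uniformly chosen popular clone.

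Fix a box $b$ and popular patterns on its segments, and let $Y_1,\dots,Y_m$ be the sets of clones with these patterns. At least $(1-\gamma)\prod_a|Y_a|/h>0$ copies of $b$ lie on their product. If $b$ is required, these copies are hit, so $X$ is always feasible.

The set $X$ has the chosen patterns with probability at most $\prod_a|Y_a|/((1-\gamma)N)^m$. Summing over the patterns that hit $b$, we find that $\mathsf T$ hits at least

$$(1-\gamma)^{m+1}\,\frac{N^m}h\,\Pr[X\text{ hits }b]$$

copies of $b$. For a priced box, each of these contributes $(2k_b/n)^\beta$ to $\mathcal H_\beta(\pi^{\mathsf T}|\kappa)$. Thus $D(\mathsf T)\ge(1-\gamma)^{m+1}(\mathbb E\,\mathrm{cost}(X)-\gamma)\Gamma$, and

$$\mathrm{OPT}\ge(1-\gamma)^{m+1}\big(m^2-(m+2)\gamma\big)\,\Gamma.\tag{11}$$

For small $\gamma$, the ratio of the bounds in (11) and (10) exceeds $m^2-\varepsilon$. □

### A.5. Proof of Theorem 2.3

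Give each object of $P_i$ the mass $1/|P_i|$, so that the total mass is $c$. Start with an optimal $\mathsf T^*$. On each attribute, repeatedly merge two adjacent blocks whose total mass is at most $1/b$, and call the result $\mathsf T$. Any two adjacent blocks now have total mass above $1/b$, so $|T_a|\le2cb$.

For a cell $Q$ of $\mathsf T$, write $k_i=|P_i\cap Q|$ and

$$\Psi(Q)=\sum_i\Big(\frac{k_i}{|P_i|}\varphi(|P_i|)-\varphi(k_i)\Big)\ge0.$$

These numbers sum to $\mathcal H_\beta(\pi^{\mathsf T}|\kappa)$. If $Q$ is not a cell of $\mathsf T^*$, it lies in a merged block, and so $k_i\le|P_i|/b$ for all $i$.

For $\beta=1$, such a cell has $\Phi(Q)\le(|Q|/n)\log_2c$ and $\Psi(Q)\ge(|Q|/n)\log_2b$. For $\beta>1$, the power mean inequality and the bound on $k_i$ give

$$\Phi(Q)\le(c^{\beta-1}-1)\sum_i\varphi(k_i),\qquad\Psi(Q)\ge(b^{\beta-1}-1)\sum_i\varphi(k_i).$$

In both cases $\Phi(Q)\le\varepsilon\Psi(Q)$. Summing over the cells,

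$$\mathcal H_\beta(\kappa|\pi^{\mathsf T})\le\mathcal H_\beta(\kappa|\pi^{\mathsf T^*})+\varepsilon\,\mathcal H_\beta(\pi^{\mathsf T}|\kappa).$$

Since $\pi^{\mathsf T^*}$ refines $\pi^{\mathsf T}$, we also have $\mathcal H_\beta(\pi^{\mathsf T}|\kappa)\le\mathcal H_\beta(\pi^{\mathsf T^*}|\kappa)$. Hence $D(\mathsf T)\le(1+\varepsilon)\mathrm{OPT}$. There are $n^{O(cbm)}$ discretizations of the stated size. □
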